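\documentclass[twocolumn,amsmath,amssymb,pra,eqsecnum]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\tr{{\text{tr}}}
\def\T{{\text{T}}}
\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}
\def\tb{{\bar\vartheta}}

\begin{document}

\title{The Lov\'{a}sz bound on zero-error capacity is achieved\\ at every subexponential level of the NPA hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lov\'{a}sz theta function bounds the entanglement-assisted zero-error capacity of a classical channel, and it is now known that the bound can be strict. The Navascu\'{e}s-Pironio-Ac\'{\i}n (NPA) hierarchy relaxes entanglement to a sequence of semidefinite programs, and its second level already implies the bound. We show that the bound is achieved at every level $\ell\geq 2$ that is subexponential in the block length $k$. For each fixed channel with confusability graph $G$, correlations of level $\ell$ send $k\log\vartheta(G)-O(\sqrt{k\log (k\ell)})$ bits with no error. The restriction on $\ell$ is necessary, since for the McLaughlin graph an exponential level gives a smaller rate. The main step is a one-shot construction. It turns the optimal Lov\'{a}sz vectors of any $n$-vertex graph $F$ into a perfect coloring protocol of level $\ell$ with $O(\ell^7\log(n\ell))\,\vartheta(\bar F)$ colors.
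\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A noisy channel carries messages with no error at all if no two codewords can produce the same output. Shannon \cite{shannon} called the best rate of such codes the zero-error capacity, and observed that it depends only on the confusability graph $G$ of the channel. No algorithm for this quantity is known. The main general tool is the semidefinite program $\vartheta(G)$ of Lov\'{a}sz \cite{lov}, whose logarithm is an upper bound. Haemers \cite{haemers} showed that it is not always tight.

Shared entanglement can increase both the size of the best code \cite{clmw} and the capacity \cite{lmmor}. Beigi \cite{beigi} and Duan, Severini and Winter \cite{dsw} proved that the Lov\'{a}sz bound still holds. Beigi's proof extracts from a protocol a solution of the Lov\'{a}sz program, and he suggested reversing the argument to build a protocol out of the optimal vectors. The resulting conjecture, that the entanglement-assisted capacity always equals $\log\vartheta(G)$, was recently disproved by Li \cite{li}. This leaves two questions. How close to a quantum protocol can one get from the Lov\'{a}sz vectors? And how much of quantum theory must an argument use in order to improve on the Lov\'{a}sz bound?

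The hierarchy of Navascu\'{e}s, Pironio and Ac\'{\i}n (NPA) \cite{npa} gives a scale on which to answer both. Its level $\ell$ keeps the constraints that quantum theory places on products of at most $\ell$ measurement operators applied to the shared state. As $\ell\rightarrow\infty$ it converges to the correlations of commuting measurements. Beigi's proof uses only the second level.

In this paper, we show that for every channel the rate $\log\vartheta(G)$ is achieved with correlations of level $\ell$ whenever $\ell=2^{o(k)}$, where $k$ is the block length. So for $2\leq\ell\leq 2^{o(k)}$ the Lov\'{a}sz bound is the exact capacity. Equivalently, the hierarchy needs an exponentially high level to lower the Lov\'{a}sz bound by any constant, on any channel. We also show that for one of Li's examples an exponential level does lower it, so this range of $\ell$ is optimal. The capacity theorem follows from a one-shot statement: the number of colors needed at level $\ell\geq2$ for an $n$-vertex graph is within a factor $O(\ell^7\log(n\ell))$ of its Lov\'{a}sz lower bound.\\

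\noindent{\bf Related works.} The closest earlier result is due to Cubitt et al.\ \cite{cmrssw}. They proved that the vector conditions in Beigi's proof, and their analogue for the entangled chromatic number of \cite{bblps}, are characterized exactly by $\vartheta$. Those conditions concern vectors made by a single measurement operator. With arbitrary no-signalling correlations the capacity is given by the fractional packing number \cite{ns}. Duan and Winter \cite{dw} obtained $\log\vartheta(G)$ as a no-signalling assisted capacity by minimizing over all channels with quantum outputs and graph $G$. Here the channel is classical and fixed.

Our passage from colorings to codes uses the blow-up of Ac\'{\i}n et al.\ \cite{adrsw}. The use of Markov's inequality follows the polynomial method of query complexity \cite{nisan}. Theorem \ref{thm:sharp} takes its example and its Gram-Schmidt idea from \cite{li}. What we add there is a bound on the level, by an averaging over degrees similar to that of \cite{ozawa}.

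\section{Zero-error capacity at a finite level}\label{sec:def}

We work with real polynomials in noncommuting symbols that stand for projections. Each symbol is self-adjoint and idempotent, and those of the sender (Alice) commute with those of the receiver (Bob). A \emph{measurement} is a family of symbols with pairwise products zero and sum one. A \emph{state of level $\ell$} is a linear functional $\phi$ on polynomials of degree at most $2\ell$ that respects the relations among the symbols and satisfies $\phi(1)=1$, $\phi(f^*)=\phi(f)$ and
$$\phi(s^*s)\geq 0\quad\text{whenever } \deg s\leq \ell .$$
This is level $\ell$ of the NPA hierarchy.

We use two standard facts. First, $\phi(s^*s')$ is a semi-inner product, and left multiplication by a symbol $P$ or by $1-P$ does not increase the norm of a polynomial of degree less than $\ell$. So $|\phi(u)|\leq 1$ for every product $u$ of at most $2\ell$ such factors. Second, a tensor product of states of level $\ell$ is non-negative on $s^*s$ whenever $s$ has degree at most $\ell$ in each factor. So if new symbols are represented by elements of degree at most one in each factor, we again get a state of level $\ell$.

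Consider a channel with finite input set $X$ and finite output set $Y$. Two distinct inputs are adjacent in its confusability graph $G$ if they have a common possible output. The graph of $k$ uses is the strong power $G^{\otimes k}$. A \emph{code of level $\ell$} with $M$ messages and length $k$ has a measurement $\{E^i_x:\, x\in X^k\}$ of Alice for each message $i$, and a measurement $\{Q^y_j:\, 1\leq j\leq M\}$ of Bob for each $y\in Y^k$. It is a state of level $\ell$ such that
\begin{equation}\label{eq:code}
\phi(E^i_xQ^y_j)=0
\end{equation}
whenever $i\neq j$ and $y$ is a possible output of $x$. Let $M_\ell(k)$ be the largest such $M$. Every entanglement-assisted zero-error code is a code of every level.

The second task is source coding with side information. Alice is given a vertex $x$ of a graph $F$ and sends one of $R$ colors. Bob knows a clique containing $x$ and must find $x$. We give Alice a measurement $\{E_{xr}:\, 1\leq r\leq R\}$ for each vertex $x$. We give Bob symbols $P_{xr}$ with $P_{xr}P_{yr}=0$ for every edge $xy$. Put
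$$g_{xr}=E_{xr}(1-P_{xr}).$$
A \emph{coloring of level $\ell$} is a state of level $\ell$ with $\phi(g_{xr})=0$ for all $x,r$. Let $\chi_\ell(F)$ be the least possible $R$.

On receiving $r$, Bob measures the symbols $P_{yr}$ with $y$ in his clique, together with the complement of their sum. For $\ell\geq 2$ the joint probabilities are non-negative, and those of his wrong outcomes add up to $\phi(g_{xr})=0$. So he always finds $x$.

\section{The Lov\'{a}sz theta function}\label{sec:theta}

Call unit vectors $c$ and $u_x$ a \emph{representation} of a graph if $\langle u_x,u_y\rangle=0$ for every edge $xy$. Lov\'{a}sz \cite{lov} showed that
\begin{align}
\vartheta(G)&=\max\, \sum_x\langle c,u_x\rangle^2,\label{eq:theta}\\
\tb(G):=\vartheta(\bar G)&=\min\,\max_x\, \langle c,u_x\rangle^{-2},\label{eq:thetabar}
\end{align}
both over representations of $G$, and that $\vartheta(G^{\otimes k})=\vartheta(G)^k$. Also, $\vartheta(G)$ is the maximum of $\tr(BJ)/\tr B$ over non-zero $B\geq 0$ that vanish on edges, where $J$ is the all-one matrix. Logarithms are in base two.

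We need two consequences. Call a positive semidefinite matrix with unit diagonal a \emph{correlation matrix}.

\begin{itemize}
\item[(a)] There is a correlation matrix $B$ that vanishes on the edges of $F$ and satisfies $B\geq \gamma J$, where $\gamma=1/\tb(F)$.

Take an optimal representation in \eqref{eq:thetabar}, and multiply each $u_x$ by a number in $[-1,1]$ so that $\langle c,u_x\rangle=\sqrt\gamma$. The Gram matrix of these vectors is at least $\gamma J$. Now raise its diagonal entries to one.

\item[(b)] Let $H$ have $N$ vertices. There is a graph $F$ with $\tb(F)\leq 2N$ and
$$N\vartheta(H)\leq |V(F)|\leq 2N^2,$$
and a map $\pi:V(F)\rightarrow V(H)$ under which the preimage of every clique is a clique.

Take an optimal representation in \eqref{eq:theta} and let $m_x=\lfloor 2N\langle c,u_x\rangle^2\rfloor$. The vertices of $F$ are the pairs $(x,j)$ with $1\leq j\leq m_x$, and $\pi(x,j)=x$. Distinct pairs are adjacent if their images are equal or adjacent. Fix a unit vector $f\in\R^{2N}$, and for each $x$ choose orthonormal vectors $f_{xj}$ with sum $\sqrt{m_x}f$. Then $c\otimes f$ and $u_x\otimes f_{xj}$ form a representation of $F$ with squared overlaps at least $1/(2N)$.
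\end{itemize}

\section{Main result}\label{sec:main}

\begin{thm}\label{thm:color}
There is an absolute constant $C$ such that for every graph $F$ with $n$ vertices and every $\ell\geq 2$,
$$\tb(F)\leq\chi_\ell(F)\leq C\,\ell^7\log(n\ell)\,\tb(F).$$
\end{thm}

\begin{thm}\label{thm:main}
For every channel with confusability graph $G$ there is a constant $C_G$ such that for all $k\geq 1$ and $\ell\geq 2$,
$$0\leq k\log\vartheta(G)-\log M_\ell(k)\leq C_G\sqrt{k\log(k\ell)}.$$
In particular, if $2\leq\ell(k)\leq 2^{o(k)}$ then $M_{\ell(k)}(k)^{1/k}$ tends to $\vartheta(G)$.
\end{thm}

\begin{thm}\label{thm:sharp}
Let $G$ be the McLaughlin graph, for which $\vartheta(G)=55$. If $\ell\geq 2^{16k+6}$, then $M_\ell(k)\leq 4\cdot 46^k$ for every channel with confusability graph $G$.
\end{thm}

The construction has three stages. We first allow Alice to fail, provided that she knows it. With a maximally entangled state of dimension $n$ she can steer Bob's system to a chosen vector $u_x$ with probability about $1/n$, and we want about $\gamma=1/\tb(F)$ instead. So we multiply this honest strategy by a large number, and restore the normalization by subtracting a multiple of the strategy in which nothing happens. This creates one negative direction. We cover it by a second honest strategy, obtained by tilting the Gram matrices of the first towards the Lov\'{a}sz matrix $B$. A polynomial of low degree cannot undo the tilt. The second strategy needs a third, and so on, and the long-run average covers itself.

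In the second stage we repeat the attempt until failure is very unlikely, and then cancel the failure exactly. This proves Theorem \ref{thm:color}. In the third stage a coloring becomes a code that needs a large noiseless side channel. Each block of the code then serves as the side channel of the previous block.

\subsection{A protocol that may fail}

Give Alice a symbol $E_x$ for each vertex of $F$, with no further relations. Give Bob symbols $P_x$ with $P_xP_y=0$ for every edge $xy$.

\begin{lem}\label{lem:try}
There is a functional $\phi$ on all polynomials in these symbols, respecting the relations and the involution, which restricts to a state of level $\ell$ and satisfies
\begin{equation}\label{eq:try}
\phi\big(fE_x(1-P_x)\big)=0,\qquad \phi(E_x)=\frac{\gamma}{256\,\ell^4}
\end{equation}
for every vertex $x$ and every polynomial $f$.
\end{lem}

\noindent\emph{Proof.} Let $T,\Gamma$ be correlation matrices such that $\Gamma$ vanishes on edges. Write them as the Gram matrices of vectors $v_x$ and $u_x$ in $\R^n$, respectively, and put $\alpha_x=(u_x\oplus v_x)/\sqrt2$. On $(\R^n\oplus\R^n)\otimes\R^n$ represent $E_x$ by the projection on $\alpha_x$ in the first factor, and $P_x$ by the projection on $u_x$ in the second. Define
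$$\Omega=\sum_{j=1}^n (e_j\oplus 0)\otimes e_j,\qquad L_{T,\Gamma}(f)=\langle\Omega,f\Omega\rangle .$$
Then $E_x\Omega=\alpha_x\otimes u_x/\sqrt2$. So $L_{T,\Gamma}$ vanishes on $fE_x(1-P_x)$, and $L_{T,\Gamma}(E_x)=1/2$.

Fix $s$ of degree at most $\ell$ and write $s=\lambda+s'$ with $s'=s_0+s_1$. Here $\lambda$ is the constant term, $s_1$ collects the words that contain a symbol of Alice, and $s_0$ collects the other words. Multiplying out the rank-one projections gives
$$s_0=\sum_{z,w}Y_{zw}\,u_zu_w^\T,\qquad s_1\Omega=\sum_{z,w}S_{zw}\,\alpha_z\otimes u_w ,$$
where $Y_{zw}$ and $S_{zw}$ are polynomials of degree less than $\ell$ in the entries of $T$ and $\Gamma$. Hence
\begin{align*}
L_{T,\Gamma}(s_0)&=\sum_{z,w} Y_{zw}\Gamma_{zw},\\
L_{T,\Gamma}(s_1)&=\frac1{\sqrt2}\sum_{z,w} S_{zw}\Gamma_{zw}.
\end{align*}

We use two classical inequalities. Grothendieck's inequality, whose constant is less than $2$ \cite{krivine}, says in its dual form that there are random $\epsilon,\delta\in\{\pm1\}^n$ with $\E\,\epsilon_z\delta_w=\Gamma_{zw}/2$. Markov's inequality says that $|p'(0)|\leq 2\ell^2\max_{[0,1]}|p|$ for polynomials $p$ of degree at most $\ell$. So $p'(0)$ is the integral of $p$ against a finitely supported signed measure of total variation at most $2\ell^2$. By Cauchy-Schwarz there is a random $t\in[0,1]$, which we take independent of $(\epsilon,\delta)$, such that
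\begin{equation}\label{eq:markov}
q(0)^2\leq 4\ell^4\,\E\big[t^2q(t)^2\big]\quad\text{if }\deg q<\ell .
\end{equation}

With $B$ as in (a) and $\circ$ the entrywise product, define
\begin{align*}
T_t&=(1-t)\,T+t\,\epsilon\epsilon^\T,\\
\Gamma_t&=(1-t)\,\Gamma+\frac t2\, B\circ(\epsilon\epsilon^\T+\delta\delta^\T).
\end{align*}
These are again correlation matrices, and $\Gamma_t$ vanishes on edges. Their distribution does not depend on $s$. We have $T_t\geq t\epsilon\epsilon^\T$ and $\Gamma_t\geq \frac{t\gamma}2(\epsilon\epsilon^\T+\delta\delta^\T)$. So in the representation for $(T_t,\Gamma_t)$ there are vectors $v,c,c'$ of length at most one such that, for all $z$,
\begin{gather*}
\langle v,v_z\rangle=\sqrt t\,\epsilon_z,\\
\langle c,u_z\rangle=\sqrt{t\gamma/2}\;\delta_z,\qquad
\langle c',u_z\rangle=\sqrt{t\gamma/2}\;\epsilon_z .
\end{gather*}
Let $S(t),Y(t)$ be the matrices $S,Y$ evaluated at $(T_t,\Gamma_t)$. The vector $(0\oplus v)\otimes c$ is orthogonal to $s_0\Omega$, so
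\begin{align*}
\langle (0\oplus v)\otimes c,\,s'\Omega\rangle&=\frac{t\sqrt\gamma}{2}\,\epsilon^\T S(t)\delta,\\
\langle c',s_0c\rangle&=\frac{t\gamma}2\,\epsilon^\T Y(t)\delta .
\end{align*}

Let $\psi$ be the honest state in which every $E_x$ is zero and Bob's vector is $c/\|c\|$ (any unit vector if $c=0$). Then $\|s_0c\|^2\leq 2\psi(s^*s)+2\lambda^2$. Since
\begin{align*}
L_{T,\Gamma}(s_1)&=\sqrt2\;\E\,\epsilon^\T S(0)\delta,\\
L_{T,\Gamma}(s_0)&=2\,\E\,\epsilon^\T Y(0)\delta,
\end{align*}
Jensen's inequality and \eqref{eq:markov} give
\begin{align*}
L_{T,\Gamma}(s_1)^2&\leq 32\,\ell^4\gamma^{-1}\,\E\, L_{T_t,\Gamma_t}(s'^*s'),\\
L_{T,\Gamma}(s_0)^2&\leq 128\,\ell^4\gamma^{-2}\,\big(\E\,\psi(s^*s)+\lambda^2\big).
\end{align*}

Now regard $(T,\Gamma)\mapsto(T_t,\Gamma_t)$ as one step of a Markov chain started at $(I,I)$. Average $L_{T,\Gamma}$ and $\psi$ over the randomness and over the first $m$ steps. Their values on any word lie in $[-n,n]$, so along a subsequence the averages converge on all words, to functionals $L$ and $\bar\psi$. Shifting the time by one does not change the limits. By Jensen's inequality again, for every $s$ of degree at most $\ell$,
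\begin{align}
L(s_1)^2&\leq 32\,\ell^4\gamma^{-1}L(s'^*s'),\label{eq:s1}\\
L(s_0)^2&\leq 128\,\ell^4\gamma^{-2}\big(\bar\psi(s^*s)+\lambda^2\big).\label{eq:s0}
\end{align}

Let $f_\emptyset$ denote the constant term of $f$. Put $p=\gamma/(128\,\ell^4)$ and
$$\phi(f)=\tfrac12\bar\psi(f)+\tfrac12f_\emptyset+p\,L(f-f_\emptyset).$$
This functional satisfies $\phi(1)=1$ and \eqref{eq:try}. Moreover,
\begin{align*}
\phi(s^*s)={}&\tfrac12\big(\bar\psi(s^*s)+\lambda^2\big)+p\,L(s'^*s')\\
&+2p\lambda L(s_1)+2p\lambda L(s_0).
\end{align*}
By \eqref{eq:s1} and \eqref{eq:s0} the last two terms satisfy
\begin{align*}
|2p\lambda L(s_1)|&\leq\tfrac14\lambda^2+4p^2L(s_1)^2\leq\tfrac14\lambda^2+p\,L(s'^*s'),\\
|2p\lambda L(s_0)|&\leq\tfrac14\big(\bar\psi(s^*s)+\lambda^2\big).
\end{align*}
Therefore $\phi(s^*s)\geq0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:color}}

For the lower bound, regard the polynomials of degree at most two as vectors. The vector $g_{xr}$ has length zero, so $E_{xr}$ and $E_{xr}P_{xr}$ are the same vector. Hence $E_{xr}$ is orthogonal to $E_{yr}$ for every edge $xy$. Then $u_x=\bigoplus_rE_{xr}$ and $c=R^{-1/2}\bigoplus_r1$ form a representation with $\langle c,u_x\rangle^2=1/R$, and $\tb(F)\leq R$.

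For the upper bound let
$$R=\lfloor C\ell^7\log(n\ell)\tb(F)\rfloor,\qquad d=2\ell+1.$$
We construct a state that almost never fails and is strictly positive modulo the $g_{xr}$. We then find a nearby functional that never fails.\\

\noindent{\bf Normal words.} Call two pairs $(x,r)$ and $(y,r')$ \emph{close} if $r=r'$ and $x,y$ are equal or adjacent. Consider a word
\begin{equation}\label{eq:word}
w=E_{x_ar_a}\cdots E_{x_1r_1}\,P_{v_b}\cdots P_{v_1},\qquad a+b\leq\ell,
\end{equation}
where each $v_j$ is a pair of a vertex and a color. Call $w$ \emph{normal} if
\begin{itemize}
\item[(1)] for all $j$ we have $r_j\neq1$, $x_j\neq x_{j+1}$, and $v_j$ is not close to $v_{j+1}$,
\item[(2)] $v_1$ is not close to $(x_1,r_1)$,
\item[(3)] and if $r_1=2$ then $v_1$ is not close to $(x_1,1)$.
\end{itemize}
Conditions (2) and (3) apply only when $a,b\geq1$.

Every polynomial of degree at most $\ell$ is a linear combination of normal words and of terms $fg_{xr}$ with $\deg f<\ell$. To see this, use induction on the length of a word. The relations, including $E_{x1}=1-\sum_{r>1}E_{xr}$, let us assume (1). If $v$ is close to $(x,r)$, then $P_vE_{xr}$ equals either $E_{xr}-g_{xr}$ or $P_vg_{xr}$. This removes or shortens a word that violates (2). For a word that violates (3), substitute $E_{x_12}=1-E_{x_11}-\sum_{r>2}E_{x_1r}$. The first term gives a shorter word, the second is treated as in (2), and the others give normal words.

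Put $Z=(6nR)^\ell$. The number $W$ of normal words is at most $(2nR+1)^\ell$, so $1+2^\ell W\leq Z$.\\

\noindent{\bf A state for each normal word.} Fix a normal word $w$ as in \eqref{eq:word}, and call $x_1,\dots,x_a$ the \emph{marked} vertices. Divide the colors into four classes. The colors $1$, $2$ and those occurring in $w$ are \emph{special}. Each marked vertex gets one \emph{private} color. There are $d$ disjoint blocks of $d+1$ \emph{spare} colors. The rest, at least $R-(d+1)^2$ colors, are \emph{ordinary}. We define a state $\phi_w$ as a tensor product. Symbols that we do not mention are set to zero.

The first factor is an honest strategy on $\R^{a+1}\otimes\R^{b+1}$, with bases $e_0,e_1,\dots$ and shared vector $e_0\otimes e_0$. Let $\Pi_j^\pm$ be the projection on $e_{j-1}\pm e_j$. Put $r'_j=1$ for all $j$, except that $r'_1=2$ if $v_1$ is close to $(x_1,1)$. By normality $r'_j\neq r_j$, and $v_1$ is not close to $(x_1,r'_1)$.

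For a marked $x$ and a special $r$, let $E_{xr}$ be the sum of the $\Pi^+_j$ with $(x_j,r_j)=(x,r)$ and the $\Pi^-_j$ with $(x_j,r'_j)=(x,r)$. The private color of $x$ gets the remaining projection, which is diagonal. For a pair $v$ with a special color, let $P_v$ be the sum of the $\Pi_j^+$ with $v_j=v$. If $a\geq1$, add $e_0e_0^\T$ to $P_{x_1r_1}$ and to $P_{x_1r'_1}$. Let $P_{xr}=1$ if $r$ is the private color of $x$. Normality ensures that all relations hold. Also,
\begin{equation}\label{eq:marked}
g_{xr}\,(e_0\otimes e_0)=0\quad\text{for marked }x.
\end{equation}

For each ordinary color $r$ take a copy of the functional of Lemma \ref{lem:try}, with symbols $E^{(r)}_x$ and $P^{(r)}_x$, and let $P_{xr}=P_x^{(r)}$. Let $z_{xr}$ be independent random bits with mean $1/d$, and put $D_{xr}=z_{xr}E^{(r)}_x$. An unmarked vertex takes the first ordinary color for which its attempt succeeds:
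$$E_{xr}=D_{xr}\prod_{r'<r}(1-D_{xr'}),\qquad A_x=\prod_{r'}(1-D_{xr'}).$$
The products are over ordinary colors, and $A_x$ is the event that all attempts fail. We complete the measurement by $E_{x1}=A_x$. Averaging over the bits gives a state $\phi_w$ of level $\ell$.

Let $s=\sum_uc_uu$ be a combination of normal words. Let $K=(e_0\otimes e_0)(e_a\otimes e_b)^\T$ act on the first factor. By Cauchy-Schwarz, $|\phi_w(Ks)|^2\leq\phi_w(s^*s)$ and $|\phi_w(Ku)|\leq1$. On the first factor every symbol is a tridiagonal matrix on its owner's space. So if $u$ has length at most $a+b$ and $\phi_w(Ku)\neq0$, then each letter of $u$ must move its owner one step forward. This forces Bob's part of $u$ to be that of $w$, and Alice's $j$-th letter from the right to be $E_{x_jr_j}$ or $E_{x_jr'_j}$. Normality of $u$ excludes the second choice. Thus $u=w$, and $\phi_w(Kw)=2^{-a-b}$. Therefore
$$|c_w|\leq 2^\ell\Big(\phi_w(s^*s)^{1/2}+\sum_{u\text{ longer than }w}|c_u|\Big).$$
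Going through the lengths $\ell,\ell-1,\dots,0$ in turn, we obtain $\sum_u|c_u|\leq Z^{\ell+1}\max_w\phi_w(s^*s)^{1/2}$. So the average $\bar\phi$ of the states $\phi_w$ satisfies
\begin{equation}\label{eq:strict}
\bar\phi(s^*s)\geq Z^{-2\ell-3}\Big(\sum_u|c_u|\Big)^2 .
\end{equation}

\noindent{\bf Failure is rare.} Consider a product of at most $2\ell$ of the operators above, one of which is $A_x$. Its value is a product over the tensor factors, and each factor has absolute value at most one. Bob's letters touch at most $d$ of the copies. In any other copy $r$, with probability at least $\frac1d(1-\frac1d)^{d-1}\geq\frac1{3d}$, we have $z_{xr}=1$ and $z_{yr}=0$ for all other vertices $y$ in the product. In that case the factor is $0$ or $1-q$, where $q=\gamma/(256\,\ell^4)$. So the average value of the product is at most
\begin{equation}\label{eq:rare}
\eta=\exp\Big(-\frac q{3d}\big(R-(d+1)^2-d\big)\Big)
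\end{equation}
in absolute value.\\

\noindent{\bf Cancelling the failure.} Let $I$ be a set of at most $d$ unmarked vertices. Assign distinct blocks of spare colors to them, uniformly at random. For each $x\in I$ take a non-empty subset $S_x$ of its block, with the signed weight $(-1)^{|S_x|+1}$. Modify $\phi_w$ by setting $P_{xr}=1$ for $r\in S_x$, and by moving $A_x$ from the color $1$ to the color $\min S_x$. All relations still hold. Let $\Phi_{w,I}$ be the weighted sum of the modified functionals, averaged over the assignment of blocks.

Let $u$ be a word of length at most $d$, and suppose that for some $x\in I$ it has no letter $E_{xr}$ with $r$ spare or equal to $1$. Then its value depends on $S_x$ only through the colors in Bob's letters, and these miss at least one color of the block. The alternating sum over all subsets of the block therefore vanishes. So the weighted sum over the non-empty subsets equals the value at $S_x=\emptyset$, that is,
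\begin{equation}\label{eq:drop}
\Phi_{w,I}(u)=\Phi_{w,I\setminus\{x\}}(u).
\end{equation}

For a word $u$ of length at most $d$ define $\Phi_w(u)=\Phi_{w,I}(u)$, where $I$ contains the unmarked vertices in Alice's letters. By \eqref{eq:drop} the choice of $I$ does not matter. All words in one instance of a relation can use the same $I$, so $\Phi_w$ respects the relations. It also satisfies $\Phi_w(1)=1$, $\Phi_w(f^*)=\Phi_w(f)$ and
\begin{equation}\label{eq:exact}
\Phi_w(fg_{xr})=0\quad\text{if }\deg f\leq d-2 .
\end{equation}
For marked $x$ this is \eqref{eq:marked}. For unmarked $x$ we have $x\in I$. Then it follows from \eqref{eq:try} if $r$ is ordinary, from $P_{xr}=1$ if $r=\min S_x$, and from $E_{xr}=0$ otherwise.

Let $u$ have length at most $2\ell$. If \eqref{eq:drop} applies to every $x\in I$, then $\Phi_w(u)=\phi_w(u)$. Otherwise each term in these two values is zero or contains some $A_x$, and is bounded by \eqref{eq:rare}. The absolute values of the weights add up to at most $2^{d(d+1)}$. In both cases
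\begin{equation}\label{eq:near}
|\Phi_w(u)-\phi_w(u)|\leq 2^{(d+1)^2}\eta\leq Z^{-2\ell-3}.
\end{equation}
The last inequality holds for a large enough absolute constant $C$. Indeed, $\log(1/\eta)=\Omega(C\ell^2\log(n\ell))$, while $\tb(F)\leq n$ gives $\ell\log Z=O(\ell^2\log(Cn\ell))$.

Let $\Phi$ be the average of the $\Phi_w$. By \eqref{eq:strict} and \eqref{eq:near}, $\Phi(s^*s)\geq0$ for every combination $s$ of normal words. An arbitrary $\tilde s$ of degree at most $\ell$ differs from such an $s$ by terms $fg_{xr}$ with $\deg f<\ell$. So \eqref{eq:exact} gives
$$\Phi(\tilde s^*\tilde s)=\Phi(\tilde s^*s)=\Phi(s^*\tilde s)=\Phi(s^*s)\geq0.$$
Thus $\Phi$ is a coloring of level $\ell$ with $R$ colors. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}

The bound $M_\ell(k)\leq\vartheta(G)^k$ is Beigi's argument \cite{beigi}. By \eqref{eq:code}, $E^i_x$ and $E^i_xQ^y_i$ are the same vector if $y$ is a possible output of $x$. So $E^i_x$ and $E^j_{x'}$ are orthogonal if $i\neq j$ and $x,x'$ are equal or adjacent. They are also orthogonal if $i=j$ and $x\neq x'$. The Gram matrix of the vectors $\sum_iE^i_x$ then vanishes on edges, has trace $M$, and its entries add up to $M^2$. Hence $M\leq\vartheta(G^{\otimes k})$.

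For the other direction we may assume that $G$ is not complete, since otherwise $\vartheta(G)=1$. Then one use of the channel can send one noiseless bit. Put $h=\log(k\ell)$ and $t=\lceil\sqrt{kh}\,\rceil$. We may assume $h\leq k$, since otherwise a single message is enough. The constants below depend only on $G$.

Apply (b) to $H=G^{\otimes t}$, which has $N=|X|^t$ vertices. By Theorem \ref{thm:color} the resulting graph $F$ has a coloring of level $\ell$ with $R\leq N\,2^{O(h)}$ colors. Let
$$\Lambda=\Big\lfloor \frac{|V(F)|}R\Big\rfloor,\qquad m=\Big\lfloor\frac{k-\lceil\log R\rceil}t\Big\rfloor\geq \frac kt-O(1).$$
If $\Lambda=0$ then $t\log\vartheta(G)=O(h)$, and if $m\leq0$ then $k=O(t)$. In these cases a single message is again enough. Otherwise $\log\Lambda\geq t\log\vartheta(G)-O(h)$. Identify $\{1,\dots,\Lambda\}\times\{1,\dots,R\}$ with a subset of $V(F)$.

Alice and Bob use $m$ copies of the coloring to send $(i_1,\dots,i_m)\in\{1,\dots,\Lambda\}^m$. Alice starts with $r_0=1$. For $j=1,\dots,m$ she forms the vertex $v_j=(i_j,r_{j-1})$ and sends $\pi(v_j)$ with $t$ uses of the channel. She then measures the $j$-th copy with input $v_j$ and gets a color $r_j$. At the end she sends $r_m$ with $\lceil\log R\rceil$ noiseless bits, and fixed letters in any remaining uses.

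Bob decodes backwards. Suppose he knows $r_j$. The inputs that can produce the $j$-th block of his output form a clique of $H$. Its preimage is a clique of $F$ that contains $v_j$. By measuring the $j$-th copy he finds $v_j$, and so $i_j$ and $r_{j-1}$.

Each party measures each copy once. So the resulting projections have degree at most one in each copy, and the product state has level $\ell$. Take a sequence of outcomes in which Bob errs, and consider the first copy in which he does. It contributes a factor zero to the probability of the sequence. So \eqref{eq:code} holds, and
$$\log M_\ell(k)\geq m\log\Lambda\geq k\log\vartheta(G)-O(t+kh/t).$$
The error term is $O(\sqrt{kh})$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:sharp}}

We prove a general bound. Suppose that $a_x,b_x\in\R^\rho$, for $x\in X^k$, satisfy $\langle a_x,b_x\rangle=1$ and $\|a_x\|\,\|b_x\|\leq\kappa$. Suppose also that $\langle a_x,b_{x'}\rangle=0$ for distinct non-adjacent $x,x'$. We claim that
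\begin{equation}\label{eq:rank}
M_\ell(k)\leq4\rho\kappa^2\quad\text{if }\ \ell\geq60\rho^3\kappa^4 .
\end{equation}

If not, consider $M=\lfloor4\rho\kappa^2\rfloor+1\leq5\rho\kappa^2$ messages of a code $\phi$ of level $\ell$. Define $\tau=\tr\otimes\phi$ on polynomials with $\rho\times\rho$ matrix coefficients. Use the inner product $\langle f,f'\rangle=\tau(f^*f')$ modulo null vectors, so that $\|1\|^2=\rho$. Let
$$U_i=\sum_xb_xa_x^\T\otimes E^i_x .$$
Then $\tau(U_i)=1$ and $\langle U_i,U_i\rangle\leq\kappa^2$. Both $\kappa^2-U_i^*U_i$ and $\kappa^2-U_iU_i^*$ are squares of self-adjoint elements of degree one. So on polynomials of degree less than $\ell$, left multiplication by $U_i$ or $U_i^*$ has norm at most $\kappa$.

For $i\neq j$ and every matrix polynomial $z$ of degree at most $\ell-2$ in Alice's symbols,
\begin{equation}\label{eq:ortho}
\tau(U_i\,z\,U_j)=0 .
\end{equation}
To see this, expand $U_i$ and $U_j$ over $x$ and $x'$. If these are distinct and non-adjacent, the trace has the factor $\langle a_{x'},b_x\rangle=0$. Otherwise they have a common output $y$. Then $E^j_{x'}(1-Q^y_j)$ and $E^i_xQ^y_j$ are null vectors, and $Q^y_j$ commutes with Alice's symbols. So $\phi(E^i_xuE^j_{x'})=0$ for each word $u$ of $z$.

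Let $V_j^d$ be the span of all $zU_i$ with $i\leq j$ and $z$ as above of degree at most $d$. Let $\omega_j^d$ be the orthogonal projection of $1$ on $V_j^d$, so that $\omega^d_0=0$. Both $U_i$ and $U_i^*$ map $V^d_j$ into $V^{d+1}_j$. For $j<i$ and $d\leq\ell-4$ this gives
\begin{align*}
\langle\omega_j^d,U_i\rangle&=\langle U_i^*\omega_j^d,1\rangle=\langle\omega^d_j,U_i\omega^{d+1}_j\rangle,\\
0&=\langle1,U_i\omega_j^{d+1}\rangle=\langle\omega_j^{d+2},U_i\omega_j^{d+1}\rangle,
\end{align*}
where the second line uses \eqref{eq:ortho}. Subtracting,
$$|\langle\omega^d_j,U_i\rangle|\leq\kappa\sqrt\rho\;\|\omega_j^{d+2}-\omega^d_j\|.$$
For fixed $j$ the differences on the right, with $d$ even, are orthogonal, and their squared lengths add up to at most $\rho$. There are at least $\ell/3$ even values of $d$. So for one of them all these differences have squared length at most $3M\rho/\ell$, and the right side is at most $1/2$ for every $j$.

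Fix this $d$. Since $U_i\in V_i^d$, we have $\langle\omega^d_i,U_i\rangle=1$. The vectors $\omega^d_i-\omega^d_{i-1}$ are also orthogonal, with squared lengths adding up to at most $\rho$. Therefore
$$\frac M2\leq\sum_{i=1}^M\langle\omega^d_i-\omega^d_{i-1},U_i\rangle\leq\kappa\sqrt{M\rho}.$$
This contradicts $M>4\rho\kappa^2$ and proves \eqref{eq:rank}.

The McLaughlin graph has $275$ vertices and is regular. Its adjacency matrix $A$ has eigenvalues $112$, $2$ and $-28$ with multiplicities $1$, $252$ and $22$, and $\vartheta=55$ (see \cite{li}). The matrix $A'=I-A/2$ has rank $23$, and its only negative eigenvalue is $-55$, on the all-one vector. So $|A'|=A'+\frac25J$ has diagonal entries $7/5$. The columns of $|A'|^{1/2}$ and $\text{sgn}(A')|A'|^{1/2}$, and their tensor products, give vectors with $\rho=23^k$ and $\kappa=(7/5)^k$. Since $23\,(7/5)^2<46$ and $23^3(7/5)^4<2^{16}$, the theorem follows from \eqref{eq:rank}. \hfill$\Box$

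\section{Discussion}

Theorems \ref{thm:main} and \ref{thm:sharp} show that the limits of large block length and of high level cannot be exchanged. Taking the block length first always gives $\vartheta(G)$. To exclude the rate $\log\vartheta(G)-\varepsilon$ at length $k$, the hierarchy needs a level of at least $2^{\Omega(\varepsilon^2k)}/k$, with a constant that depends on $G$. This applies, for instance, to the cycle of length seven. The converse in Theorem \ref{thm:main} uses only products of one symbol of Alice and one of Bob. So $\log\vartheta(G)$ is also the zero-error capacity assisted by the almost quantum correlations of \cite{almost}.

The same holds for source coding. Since $\tb(F^{\otimes k})=\tb(F)^k$ (see \cite{cmrssw}), Theorem \ref{thm:color} shows that a source with graph $F$ needs $\log\tb(F)$ bits per symbol for $2\leq\ell\leq 2^{o(k)}$. If $G$ is not complete, sending these bits by Theorem \ref{thm:main} costs $\log\tb(F)/\log\vartheta(G)$ channel uses per symbol. This is the lower bound on the entanglement-assisted cost proved in \cite{cmrssw}.

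Our codes are solutions of a relaxation, and they give no lower bound on the capacity with actual entanglement. That capacity is still not understood, and the rates at the levels $\ell=2^{\beta k}$, for $\beta>0$, form a family of upper bounds on it which starts at $\log\vartheta(G)$. It would be interesting to know whether these rates have a single-letter formula, and whether they become constant at a finite $\beta$. We have also made no attempt to find the best power of $\ell$ in Theorem \ref{thm:color}.

\begin{thebibliography}{99}

\bibitem{shannon} C. E. Shannon, IRE Trans. Inf. Theory {\bf 2}, 8 (1956).

\bibitem{lov} L. Lov\'{a}sz, IEEE Trans. Inf. Theory {\bf 25}, 1 (1979).

\bibitem{haemers} W. Haemers, IEEE Trans. Inf. Theory {\bf 25}, 231 (1979).

\bibitem{clmw} T. S. Cubitt, D. Leung, W. Matthews, and A. Winter, Phys. Rev. Lett. {\bf 104}, 230503 (2010).

\bibitem{lmmor} D. Leung, L. Man\v{c}inska, W. Matthews, M. Ozols, and A. Roy, arXiv:1009.1195.

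\bibitem{beigi} S. Beigi, \emph{Entanglement-assisted zero-error capacity is upper bounded by the Lov\'{a}sz theta function}, arXiv:1002.2488.

\bibitem{dsw} R. Duan, S. Severini, and A. Winter, arXiv:1002.2514.

\bibitem{li} Y. Li, \emph{Entanglement-assisted Shannon capacity can be smaller than the Lov\'{a}sz theta function}, arXiv:2612.15316.

\bibitem{npa} M. Navascu\'{e}s, S. Pironio, and A. Ac\'{\i}n, New J. Phys. {\bf 10}, 073013 (2008).

\bibitem{cmrssw} T. Cubitt, L. Man\v{c}inska, D. Roberson, S. Severini, D. Stahlke, and A. Winter, arXiv:1310.7120.

\bibitem{bblps} J. Bri\"{e}t, H. Buhrman, M. Laurent, T. Piovesan, and G. Scarpa, arXiv:1308.4283.

\bibitem{ns} T. S. Cubitt, D. Leung, W. Matthews, and A. Winter, arXiv:1003.3195.

\bibitem{dw} R. Duan and A. Winter, arXiv:1409.3426.

\bibitem{adrsw} A. Ac\'{\i}n, R. Duan, D. E. Roberson, A. B. Sainz, and A. Winter, arXiv:1505.01265.

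\bibitem{nisan} N. Nisan and M. Szegedy, Comput. Complexity {\bf 4}, 301 (1994).

\bibitem{ozawa} N. Ozawa, J. Math. Phys. {\bf 54}, 032202 (2013).

\bibitem{krivine} J.-L. Krivine, Adv. Math. {\bf 31}, 16 (1979).

\bibitem{almost} M. Navascu\'{e}s, Y. Guryanova, M. J. Hoban, and A. Ac\'{\i}n, Nat. Commun. {\bf 6}, 6288 (2015).

\end{thebibliography}

\end{document}
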